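# When does the $r$-convex hull of a sample become connected?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-convex hull of a random sample is a standard estimator of its support $S\subset\mathbb R^d$. To avoid fragmented reconstructions, existing selectors of $r$ fall back on the smallest radius for which the hull has at most a prescribed number of connected components. We determine the asymptotic behaviour of this radius in every dimension $d\ge2$, under a rolling condition on $S$. Its first order is obtained for all continuous positive densities. For uniform samples, we prove a Gumbel law and a compound Poisson limit for the number of spurious components. In the plane, the centring is $\frac12\log n+\frac56\log\log n$. Unlike in random geometric graphs, isolated points are not the last obstruction to connectivity. The last spurious components are thin pieces cut off by empty balls almost tangent to $\partial S$.

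## 1. Introduction

A map of the extent of occurrence of a species should show how many separate territories the species occupies. If the map is the $r$-convex hull $C_r(\mathcal X_n)$ of the recorded locations, that number depends on $r$, since the hull crumbles into the sample as $r$ decreases. Rodríguez-Casal and Saavedra-Nieves (2019) select $r$ through spacing tests and add a safeguard against this fragmentation. The user fixes a number $\mathcal C$ and, if the tests reject every reasonable radius, the algorithm returns the smallest radius whose hull has at most $\mathcal C$ components. A similar rule appears in Rodríguez-Casal and Saavedra-Nieves (2016). This radius, denoted here by $\rho_n$, is left outside their asymptotic theory. How large is it, and what do the last spurious components look like?

The available theory for $C_r(\mathcal X_n)$ concerns larger radii. Rodríguez-Casal (2007) obtained its convergence rates. Pateiro-López and Rodríguez-Casal (2013) studied the planar hull when $nr^2/\log n\to\infty$, and Arias-Castro and Rodríguez-Casal (2017) analysed its boundary for fixed $r$. We know of no earlier result on $\rho_n$.

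The closest work deals with unions of balls centred at the sample points. Their connectivity was used as a tuning criterion by Baíllo et al. (2000), and it is governed by the longest edge $M_n$ of the minimal spanning tree. Penrose (1997, 1999) found the limit distribution of $M_n$ in the square and its first order in smooth domains. Penrose and Yang (2024) obtained the limit distribution in smooth domains. In these results, connectivity arrives when the last isolated vertex disappears.

That principle fails for the $r$-convex hull. At first order, $\rho_n$ turns out to be $2^{-1/d}M_n$. At second order, however, the hull is still disconnected after all its isolated points have been absorbed. The threshold is set by small pieces along the boundary, which are described by a Boolean model in dimension $d-1$. The main geometric tool is a sharp lower bound for the empty volume needed to cut off a component.

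Section 2 introduces the assumptions, this bound and the Boolean model. The first order of $\rho_n$ is given in Section 3 and its limit distribution in Section 4. Section 5 contains conclusions. The proofs occupy Section 6 and use four lemmas collected in Section 7.

## 2. Mathematical tools

Throughout, $d\ge2$ and $\mathcal X_n$ is an i.i.d. sample from a density $f$ with compact support $S$. Open and closed balls are written $B_r(c)$ and $B_r[c]$. Lebesgue measure is $\mu$, $\omega_d=\mu(B_1(0))$, and $\kappa(A)$ is the number of connected components of $A$.

### 2.1. About the assumptions and the connectivity radius

Two conditions will be used.

**(R)** For some $r_*>0$, every point of $\partial S$ lies on a closed ball of radius $r_*$ contained in $S$, and on another one whose interior misses $S$.

**(F)** The restriction of $f$ to $S$ is continuous and positive. We put $f_0=\min_Sf$ and $f_\partial=\min_{\partial S}f$.

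Under (R), $\partial S$ is a $C^1$ hypersurface with Lipschitz normal and finite area $|\partial S|$. Moreover, $\kappa(S)$ is finite and $S$ is $r$-convex for small $r$ (Walther, 1999).

The hull $C_r(\mathcal X_n)$ is the complement of the union of all open balls of radius $r$ that contain no sample point. It is compact and semialgebraic, so it has finitely many components.

**Definition 2.1.** For a fixed integer $\mathcal C\ge\kappa(S)$, the connectivity radius is
$$\rho_n=\inf\{r>0:\kappa(C_r(\mathcal X_n))\le\mathcal C\}.$$

**Remark 2.2.** The number of components is not monotone in $r$. For the vertices of an equilateral triangle of circumradius one, it equals three at $r=1$. A further component, free of sample points, appears at the centre when $r$ slightly exceeds one. However, the hull increases with $r$, so the number of components *that contain sample points* is nonincreasing.

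### 2.2. About unions of balls through a point

Fix a unit vector $e$. Let $H=\{x:\langle x,e\rangle\ge0\}$ and let $\mathbb S^+$ be the set of unit vectors in $H$. For a finite set $U\subset\mathbb R^d$, define
$$h_U(v)=\max_{u\in U}\langle u,v\rangle,\qquad W(U)=\bigcup_{u\in U}B_{|u|}(u),$$
$$F(U)=\mu(W(U)\cap H)=\frac{2^d}{d}\int_{\mathbb S^+}h_U(v)_+^d\,dv.\tag{1}$$
A finite set $U$ of unit vectors *blocks* $e$ if its convex hull meets the ray $\{te:t\ge0\}$. In that case $h_U\ge0$ on $\mathbb S^+$. Such a set of empty balls is found wherever a component of the hull ends in the direction $e$ (Lemma 7.1).

**Proposition 2.3.** *If $U$ blocks $e$, then $F(U)\ge\omega_d$. If equality holds, then $h_U=|\langle u,\cdot\rangle|$ on $\mathbb S^+$ for some unit vector $u$.*

Every antipodal pair attains equality, whatever its direction. This degeneracy is the main difficulty in the second order analysis.

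### 2.3. About an inhomogeneous Boolean model

For $b\in\mathbb R$, let $\{(y_i,g_i)\}$ be a unit rate Poisson process on
$$\{(y,g)\in\mathbb R^{d-1}\times\mathbb R:\ 0\le g\le b+|y|^2/2\}.$$
Let $Z_b$ be the number of bounded components of $\bigcup_iB_{\sqrt{g_i}}[y_i]\subset\mathbb R^{d-1}$. With $b_-=\max(-b,0)$, define
$$\operatorname{cap}(b)=\frac{\omega_{d-1}(2b_-)^{(d+1)/2}}{d+1},\qquad \gamma_k=\int_{\mathbb R}e^{\operatorname{cap}(b)}\,\mathbb P(Z_b=k)\,db,\qquad\gamma=\sum_{k\ge1}\gamma_k.$$
These constants depend only on $d$.

## 3. First order behaviour of the connectivity radius

By Proposition 2.3, cutting off a component requires an empty volume of two balls in the interior of $S$, and of one ball near $\partial S$. The two situations compete.

**Theorem 3.1.** *Under (R) and (F),*
$$\frac{n\omega_d\rho_n^d}{\log n}\longrightarrow\max\left\{\frac1{2f_0},\frac{d-1}{d\,f_\partial}\right\}\quad\text{in probability.}$$

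**Remark 3.2.** If $S$ is also connected with $C^2$ boundary, $n\omega_dM_n^d/\log n$ converges almost surely to twice this limit (Penrose, 1999). Hence $\rho_n/M_n\to2^{-1/d}$ in probability, for every density satisfying (F).

## 4. Limit distribution for uniform samples

Put
$$a_d=d-1-\frac{d-1}{d(d+1)},\qquad T_n(r)=\frac{n\omega_dr^d}{\mu(S)}-\frac{d-1}d\log n-a_d\log\log n.$$
Let $\beta=2^{-d}\omega_{d-1}^d\omega_d^{2-d}$, which is the constant in the maximal spacing law of Janson (1987), and let
$$c_S=\beta\,\omega_d^{\frac{d-1}{d(d+1)}}\Big(1-\frac1d\Big)^{a_d}\frac{|\partial S|}{\mu(S)^{1-1/d}}.$$
In the plane, $a_2=5/6$ and $c_S=\pi^{1/6}2^{-5/6}|\partial S|/\sqrt{\mu(S)}$.

**Theorem 4.1.** *We have $0<\gamma<\infty$. Let $\mathcal X_n$ be uniform on a set $S$ satisfying (R), fix $x\in\mathbb R$, and define $r_n$ by $T_n(r_n)=x$.*

*(a) If $Y_1,Y_2,\dots$ are independent Poisson variables with means $c_S\gamma_ke^{-x}$, then*
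$$\kappa(C_{r_n}(\mathcal X_n))-\kappa(S)\xrightarrow{\ d\ }\sum_{k\ge1}kY_k.$$

*(b) With probability tending to one, every component of $C_{r_n}(\mathcal X_n)$ contains a sample point and has nonempty interior.*

**Corollary 4.2.** *In the same setting, if $\mathcal C=\kappa(S)+j$, then $\mathbb P(T_n(\rho_n)\le x)\to\mathbb P(\sum_kkY_k\le j)$. In particular, for $\mathcal C=\kappa(S)$,*
$$\mathbb P(T_n(\rho_n)\le x)\longrightarrow\exp(-c_S\gamma e^{-x}).$$
*If $\iota_n$ is the supremum of the radii at which some sample point is isolated in the hull, then $T_n(\iota_n)\to-\infty$ in probability.*

**Remark 4.3.** The proof identifies the mechanism. An empty ball of radius $r_n$ lies almost inside $S$, at signed distance $b\,r_n(nr_n^d/\mu(S))^{-2/(d+1)}$ from $\partial S$. Together with the empty balls entering from outside, it breaks the thin layer of hull next to the boundary. In the limit, $Z_b$ pieces are detached. The factor $e^{\operatorname{cap}(b)}$ accounts for the part of the ball that protrudes from $S$.

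## 5. Conclusions and open problems

For uniform samples, the choice of $\mathcal C\ge\kappa(S)$ changes $\rho_n$ only by a relative amount $O_P(1/\log n)$. The shape of the support enters the limit law only through its isoperimetric ratio. Moreover, $\rho_n$ is asymptotically $(1-1/d)^{1/d}$ times the radius of the largest empty ball inside $S$, given by Janson (1987). A bound on the number of components therefore does not protect against spurious holes.

We have no closed form for $\gamma$ and no rate of convergence. The limit law for nonuniform densities and for supports with corners remains open. In view of Remark 2.2, one may also ask whether the hull can disconnect again shortly after $\rho_n$.

## 6. Proofs

### Proof of Proposition 2.3

The last step of this proof is the averaging argument of Linhart (1977); see also Bezdek and Schneider (2010). The preceding steps make it applicable on a hemisphere.

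For a standard Gaussian vector $G$ in any dimension, put $\Phi(U)=\mathbb E[h_U(G)_+^d\,\mathbf 1\{\langle G,e\rangle>0\}]$. For an antipodal pair of unit vectors it equals $\Phi_0=\frac12\mathbb E|G_1|^d$. In dimension $d$, (1) gives $F=\omega_d\Phi/\Phi_0$.

Adding $-e$ to $U$ does not change $h_U$ on $\mathbb S^+$. The enlarged set contains the vertices of a $k$-simplex with $0$ in its relative interior. If $k=1$, this is an antipodal pair, and both assertions follow from (1). It therefore suffices to prove, by induction on $k\ge2$, that $\Phi>\Phi_0$ for every such simplex, in every ambient dimension and for every $e$.

*Reduction to dimension $k$.* Let $L$ be the span of the simplex. Write $e=e_L+e'$ with $e'\perp L$, and let $R\Theta$ be the polar form of the projection of $G$ on $L$. The variable $\langle G,e'\rangle$ can be replaced by $|e'|\langle\Theta,G'\rangle$, where $G'$ is an independent standard Gaussian vector in $L$. The event $\langle G,e\rangle>0$ then becomes
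$$\langle\Theta,\,Re_L+|e'|G'\rangle>0.$$
Given $R$ and $G'$, this restricts $\Theta$ to a hemisphere of $L$. So the inequality in $L$ implies the general one.

*Dimension $k$.* Minimize $\Phi$ over the compact set of $(k+1)$-tuples of unit vectors whose convex hull contains $0$. If $0$ is not interior to the convex hull, then $\Phi\ge\Phi_0$ by the earlier cases. Thus, if the claim fails, some minimizer has $0$ in the interior and $\Phi\le\Phi_0$. At this minimizer, each $u_i$ can move freely on the sphere.

Let $D_i=\{v:\langle v,e\rangle>0,\ h_U(v)=\langle u_i,v\rangle\}$. If $D_i$ has positive measure, stationarity shows that
$$\mathbb E[\langle u_i,G\rangle^{d-1}G\,\mathbf 1\{G\in D_i\}]$$
is a positive multiple of $u_i$. Hence $\langle u_i,e\rangle>0$, and $u_i\in D_i$.

On the sphere, $D_i$ is convex and lies within an angle less than $\pi/2$ of $u_i$. In polar coordinates around $u_i$, it therefore consists of initial segments of the meridians, along which $\langle u_i,v\rangle^d$ decreases. The mean of this function on $D_i$ thus exceeds its mean on the hemisphere centred at $u_i$. Summing over $i$ gives $\Phi>\Phi_0$, a contradiction. ∎

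### Conventions

From now on, $\lambda=nr^d\asymp\log n$. Space is dilated by $1/r$, so that the radius is one and the support is $S'=S/r$. We write $B(c)=B_1(c)$ and
$$V=\{c:B(c)\text{ contains no sample point}\}.$$
The hull is $\{z:d(z,V)\ge1\}$, and it is contained in $S'$. The symbols $C$ and $\lesssim$ involve constants independent of $n$, and "w.h.p." means with probability tending to one.

In a region of bounded size around a boundary point, $S'$ is contained in a half-space and fills it up to a layer of width $O(r)$. There we use coordinates $(y,s)$ in which the half-space is $H=\{s\ge0\}$, with inner normal $e$. We call $y$ the *horizontal* coordinate and $s$ the *depth*. Since $r$ is smaller than every power of $1/\lambda$, depth need not be distinguished from signed distance to $\partial S'$.

Suppose that the centres of $k$ unit balls are confined to given cubes of side $1/\lambda$. All the resulting unions contain a fixed set whose volume differs from theirs by $O(1/\lambda)$. Consequently, in a region of bounded size,
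$$\mathbb P(\text{there are $k$ empty unit balls whose union has mass}\ge m)\lesssim\lambda^{kd}e^{-m},\tag{2}$$
where the mass of a set is $n$ times its probability.

A component is *small* if its diameter is at most the constant $M$ of Lemma 7.2. By that lemma, w.h.p. the hull has exactly $\kappa(S)$ other components.

### Proof of Theorem 3.1

Let $a_*$ be the stated limit and take $\lambda\omega_d=a\log n$.

Suppose $a>a_*$. For a small component at distance more than 3 from $\partial S'$, apply Lemma 7.1 and Proposition 2.3 in two opposite directions. The two half-spaces have disjoint interiors, so $2d+2$ empty balls cover a volume at least $2\omega_d$ of $S'$. By (2), this occurs somewhere with probability at most $n^{1-2af_0+o(1)}\to0$.

For a small component closer to the boundary, use the inner normal. Then $d+1$ empty balls cover a volume at least $\omega_d-o(1)$ of $S'$, where $f\ge f_\partial-o(1)$. This has probability at most $n^{1-1/d-af_\partial+o(1)}\to0$. Hence $\rho_n\le r$ w.h.p.

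Suppose now $a<a_*$, and fix $\epsilon>0$. Let $U$ consist of $e$ and $d$ unit vectors close to $-e$, with $0$ interior to their convex hull. Then $W(U)$ covers a small sphere around $0$. For small $\delta>0$, the set $W_\delta=\bigcup_{u\in U}B((1+\delta)u)$ still covers that sphere, and it misses $B_\delta(0)$. We can arrange that
$$\mu(W_\delta)\le2\omega_d+\epsilon,\qquad\mu(W_\delta\cap\{s\ge-3\delta\})\le\omega_d+\epsilon.$$
If a copy of $W_\delta$ is empty and its core $B_\delta$ is occupied, it encloses a component containing a sample point.

If $2af_0<1$, place $n^{1-o(1)}$ well separated copies in the interior, where $f\le f_0+\epsilon$. Otherwise $af_\partial<1-1/d$. In that case, place $n^{1-1/d-o(1)}$ copies at depth $2\delta$, oriented by the inner normal, where $f\le f_\partial+\epsilon$.

W.h.p. the sample lies between nested Poisson processes $\mathcal P^-\subset\mathcal P^+$ with $(1\mp\epsilon)n$ expected points. The events that a core meets $\mathcal P^-$ while its copy of $W_\delta$ misses $\mathcal P^+$ are independent. Their probabilities are at least $n^{-2af_0-O(\epsilon)}$ and $n^{-af_\partial-O(\epsilon)}$ in the two cases. For small $\epsilon$, more than $\mathcal C$ of them occur w.h.p. Remark 2.2 then gives $\rho_n\ge r$. ∎

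### Proof of Theorem 4.1

We may assume $\mu(S)=1$. Put
$$\Lambda=\lambda\omega_d,\qquad\theta=\lambda^{-1/(d+1)},\qquad p_n=\lambda^d\theta^2e^{-\Lambda}.$$
The definition of $r_n$ gives
$$\beta\,|\partial S'|\,\lambda\theta^2\Lambda^{d-1}e^{-\Lambda}\longrightarrow c_Se^{-x}.\tag{3}$$
In particular, $\partial S'$ is covered by $O(1/p_n)$ regions of bounded size. We first exclude every mechanism except the one in Remark 4.3, and then count its occurrences.

**Proposition 6.1.** *W.h.p. every small component comes within distance 3 of $\partial S'$.*

*Proof.* For $d\ge3$, the bound $n^{1+o(1)}e^{-2\Lambda}$ from the previous proof tends to zero. Let $d=2$, so that $e^{-2\Lambda}\asymp n^{-1}\lambda^{-5/3}$. Put $\xi=A\log\lambda/\lambda$ with $A$ large. By (2), we may assume that no seven nearby empty discs cover an area greater than $2\pi+\xi$ of $S'$.

Let $K$ be a small component farther from the boundary. Let $z$ maximize $d(\cdot,V)$ on $K$, with value $R\ge1$. Then $K\supset B_{R-1}[z]$. Hence six empty discs cover an area at least $2\pi$ outside a strip of half-width $R-1$ centred at $z$. The midline of the strip meets $\partial K$, and so meets the boundary of an empty disc. This disc covers an area $\gtrsim\min(R-1,1)^{3/2}$ of the strip. Therefore $R-1\lesssim\xi^{2/3}$.

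Write the points of $V$ nearest to $z$ as $c_i=z+Ru_i$. Since $z$ is a local maximum, $0$ is in the convex hull of the $u_i$. We claim that, after relabelling, $|u_1+u_2|\lesssim\xi$ and some sample point lies within $O(\xi)$ of $c_2+u_2$ or $c_2-u_2$.

If there are at least three directions, choose three whose convex hull contains $0$. Their angular gaps satisfy $\vartheta_i\le\pi$ and $\sum\vartheta_i=2\pi$. The pairwise intersections of the three discs have areas at most $\pi-\vartheta_i-\sin\vartheta_i$, so their union has area at least $2\pi+\sum\sin\vartheta_i$. Thus the smallest gap, say between $u_2$ and $u_3$, is $O(\xi)$, and $|u_1+u_2|\lesssim\xi$. The midpoint $c$ of $c_2$ and $c_3$ is closer to $z$ than $R$, so $c\notin V$. Hence $B(c)\setminus(B(c_2)\cup B(c_3))$ contains a sample point. This set lies within $O(\xi)$ of $\{c_2\pm u_2\}$.

Otherwise there are exactly two directions, and $u_1=-u_2$. Take a unit vector $w\perp u_2$ and let $\tau\downarrow0$. The point $z+\tau w$ is within distance $R$ of $V$. Along a subsequence, and after relabelling, a nearest point is $c_2+k$ with $0\ne k\to0$. From
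$$|Ru_2+k|\ge R\ge|Ru_2+k-\tau w|$$
we get $|\langle u_2,k\rangle|\le|k|^2$. So $k/|k|$ has a limit point $w'\perp u_2$. Every sample point $X\in\partial B(c_2)$ satisfies $\langle X-c_2,w'\rangle\le0$. If equality never held, $c_2$ could move within $V$ in a direction $w'-\delta u_2$ and approach $z$. Hence some $X$ equals $c_2\pm u_2$, which proves the claim.

Now $2-O(\xi^2)\le|c_1-c_2|\le2+O(\xi^{2/3})$, and the two discs cover an area $2\pi-o(1/\lambda)$. There are $O(n\lambda\cdot\lambda^2\xi^{2/3})$ pairs of squares of side $1/\lambda$ for $(c_1,c_2)$. For each pair, the two empty discs and the sample point have joint probability $O(\lambda\xi^2e^{-2\Lambda})$. The total is $O(\lambda^{-1/3}\log^{8/3}\lambda)\to0$. ∎

The remaining small components are determined by the sample in a boundary layer of probability $O(r)$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984). We may therefore replace the sample by a Poisson process of intensity $\lambda$ on $S'$.

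Locally, this is a Poisson process on $H$ conditioned on $H\setminus S'$ being empty, an event of probability $1-o(1)$. Local upper bounds and local limit distributions can thus be computed in $H$.

For a small component, let $z$ be a deepest point and let $U$ be given by Lemma 7.1. Let $u_1$ be a deepest element of $U$, and put $c_1=z+u_1$. For any centre $c$, define
$$b(c)=(s(c)-1)/\theta^2.$$
Below, $J$ is a large constant, and $\epsilon_J$ denotes quantities that tend to zero as $J\to\infty$.

**Proposition 6.2.** *In a region of bounded size, a small component with $b(c_1)<-J$ exists with probability at most $\epsilon_Jp_n$.*

*Proof.* Consider the dyadic ranges $\phi^2\le1-s(c_1)\le4\phi^2$, where $\phi=2^j\theta\sqrt J\le1$. Put
$$N=\lambda\phi^{d+1}=(\phi/\theta)^{d+1},\qquad t=s(z),\qquad\xi=\mu((z+W(U))\cap H)-\omega_d.$$
The section of $B(c_1)$ at depth $s\in[0,t]$ has squared radius at least $\phi^2$. Together with Proposition 2.3, this gives
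$$0\le F(U)-\omega_d\le\xi,\qquad t\phi^{d-1}\lesssim\xi.\tag{4}$$
We confine $c_1$ to one of $O(\lambda^d\phi^2)$ cubes of side $1/\lambda$.

*Large excess.* Suppose $k\le\lambda\xi<k+1$, and put $\psi^{d+1}=C(N+k)/\lambda$. Each ball $B(z+u)$, $u\in U$, covers a volume at most $\psi^{d+1}$ of $H\setminus B(c_1)$.

If $\psi$ is small, Lemma 7.3 leaves two possibilities for its centre. It may lie within $O((N+k)/\lambda)$ of $c_1$. Otherwise the ball penetrates $H$ by $O(\psi^2)$. Since both balls touch $z$, the centre then lies in a box with horizontal sides $O(\psi)$ and height $O(\psi^2)$, determined by $c_1$. In either case, dividing each side into $O(N+k)$ parts determines the ball inside $H$ up to volume $O(1/\lambda)$. If $\psi$ is not small, then $\lambda\lesssim N+k$ and the same conclusion is immediate.

The probability is therefore $\lesssim\lambda^d\phi^2(N+k)^{d^2}e^{-\Lambda-k}$. Put $L=\lceil(d^2+1)\log N\rceil$. The sum over $k\ge L$ is
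$$\lesssim\lambda^d\phi^2N^{-1}e^{-\Lambda}\le p_nN^{-1/(d+1)}.\tag{5}$$

*Small excess: an empty set.* Suppose $\lambda\xi<L$. By (4), $t\le\tau:=CL\phi^2/N$. Writing $u_1=(p,a)$, we have $a\ge0$ and $|p|\asymp|u_1-e|\asymp\phi$.

Fix $\eta>0$. For $J$ large, Lemma 7.4 gives $w$ with $|u_1+w|\lesssim L\phi/N$ such that
$$E=z+(W(\{u_1,w\})\cap H)$$
has volume at least $\omega_d-\eta L/\lambda$. This set is empty of sample points, because $\langle w,\cdot\rangle\le h_U$ on $\mathbb S^+$.

Confine $u_1$ and $w$ to cubes of side $\phi/N$. The constraint $0\le s(c_1)-a\le\tau$ places $u_1$ in a spherical zone of radius $O(\phi)$ and width $O(L\phi/N)$. This leaves $O(LN^{d-2})$ cubes for $u_1$, and then $O(L^d)$ for $w$.

Within one cell of $(c_1,u_1,w)$, the point $z$ moves by $O(\phi/N)$ horizontally and by $O(\phi^2/N)$ in depth. The part of $E$ due to $w$ is a cap of width $O(\phi)$, whose boundary moves by $O(\phi^2/N)$. The flat face of the other part also has width $O(\phi)$. Since $\phi^{d+1}/N=1/\lambda$, each cell provides a fixed empty set of mass at least $\Lambda-\eta L-O(1)$.

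*Small excess: two sample points.* Since $z$ belongs to the hull, $B_1[z+v]$ contains a sample point for every unit vector $v$. Take $v=(p/2,-a')$ with $a'>0$, and let $X=z+(y,\sigma)$ be such a point. Then $\sigma\ge-t$ and $X\notin B(c_1)$, so
$$2\langle p,y\rangle+2a\sigma\le|X-z|^2\le\langle p,y\rangle-2a'\sigma.$$
It follows that
$$\sigma\le0,\qquad|y|^2\le6t,\qquad|\langle p,y\rangle|\le4t.$$
Put $\ell_0=\tau/\theta$. If $|y|\le2\ell$ with $\ell\ge\ell_0$, these conditions place $X$ in a set of volume $O(\tau^2\phi^{-1}\ell^{d-2})$ determined by the cell.

Suppose further that $\ell<|y|\le2\ell$ with $\ell=2^i\ell_0$, $i\ge0$. Put $\alpha=\tau/\ell=2^{-i}\theta$, so that $\alpha^2\ge\tau/6$, and take
$$v'=(-\alpha y/|y|,\,-\sqrt{1-\alpha^2}).$$
Then $\langle v',X-z\rangle<0$, so $B_1[z+v']$ contains a second sample point. This point has depth at most $7\alpha^2$ and horizontal distance $O(\alpha)$ from $z$. It thus lies in a fixed set of mass $O(\lambda\alpha^{d+1})=O(2^{-i(d+1)})$.

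Add the case $|y|\le\ell_0$ and sum over $i$. By the Mecke formula, requiring these points multiplies the probability of the fixed empty set by at most
$$C\lambda\tau^2\phi^{-1}\ell_0^{d-2}\Big(1+\sum_{i\ge0}2^{i(d-2)-i(d+1)}\Big)\lesssim L^dN^{2-d-3/(d+1)}.$$
Summing over the cells gives
$$C\lambda^d\phi^2L^{2d+1}N^{-3/(d+1)}e^{-\Lambda+\eta L}=Cp_nL^{2d+1}e^{\eta L}N^{-1/(d+1)}.\tag{6}$$
Choose $\eta$ with $\eta(d^2+1)<1/(d+1)$. Then (5) and (6) are summable over the dyadic values $N\ge J^{(d+1)/2}$, with sum $\epsilon_Jp_n$. ∎

**The hull near an empty ball.** Put $\varepsilon=\lambda^{-3/4}$, so that $\varepsilon=o(\theta^2)$. Call a centre $c\in V$ with $b(c)\ge-J$ *tame* if every $c'\in V$ within distance $M+5$ is of one of two kinds:

- *inner*, with $|c'-c|\le\varepsilon$;
- *outer*, with $s(c')\le-0.99$.

By Lemma 7.3 and (2), a region of bounded size contains such a centre that is not tame with probability $\lesssim\lambda^{2d}e^{-\Lambda-\lambda^{1/4}/C}=o(p_n)$. So w.h.p. all such centres near $\partial S'$ are tame.

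Place a tame centre $c$ on the axis $y=0$. For $|y|\le1/2$, let $s_-(y)\ge0$ be the greatest depth reached by outer balls, and let $s_+(y)$ be the least depth reached by inner balls. Both functions are Lipschitz. In the cylinder $\{|y|\le1/2,\ s\le s(c)\}$, the hull is $\{s_-\le s\le s_+\}$.

Any point of the hull in $B_2(c)$ with $|y|\ge1/2$ belongs to a component that is not small. Indeed, it can move to depth $0.02$ if necessary, and then horizontally away from the axis. A point with $|y|\le1/2$ and $s>s(c)$ escapes in the direction $e$. Hence the small components meeting $B_2(c)$ correspond exactly to the components of $\{s_+-s_-\ge0\}$ that avoid $|y|=1/2$.

We now divide $y$ by $\theta$ and $s$ by $\theta^2$, which makes the intensity equal to one. This is the parabolic scaling used for random polytopes by Calka et al. (2013). In the new coordinates, with $b=b(c)$,
$$s_+(y)\ge b+|y|^2/2-o(1).$$
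The surface of an outer ball with deepest point $(p,q)$ lies between $q-|y-p|^2$ and $q-|y-p|^2/2$. Let $\Xi$ be the supremum of $q-|p|^2/8$ over outer balls. Maximizing over $p$ gives $s_-(y)\le\Xi+|y|^2/6$. Therefore
$$\Psi_n(y):=s_+(y)-s_-(y)\ge b-\Xi+|y|^2/3-o(1).\tag{7}$$

**Proposition 6.3.** *In a region of bounded size, a small component with $b(c_1)>J$ exists with probability at most $(\epsilon_J+o(1))p_n$.*

*Proof.* We may assume that $c_1$ is tame, and confine it to a cube of side $1/\lambda$. A small component forces $\Psi_n<0$ somewhere, so $\Xi>b/2$ by (7). Some outer ball then contains a column
$$(j+[0,1]^{d-1})\times[0,\ b/4+|j|^2/16],\qquad j\in\mathbb Z^{d-1}.$$
These columns are disjoint from $B(c_1)$. Summing over $j$, the probability for each cube is $O(e^{-\Lambda-b/4})$. Each unit interval of values of $b$ involves $O(\lambda^d\theta^2)$ cubes, so the total is $O(e^{-J/4}p_n)$. ∎

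**Holes.** A *hole* is an empty ball $B_R(c)$ with $1\le R\le2$, whose boundary contains $d+1$ sample points $c+Ru_i$ with $0$ interior to $\operatorname{conv}\{u_0,\dots,u_d\}$. Counting gaps through such critical points follows Bobrowski and Adler (2014).

A hole with $|b(c)|\le J$ is *regular* if $c$ is tame and no other hole has its centre within $\varepsilon$ of $c$. Its *mark* is the number of small components meeting $B_2(c)$. Centres of distinct regular holes are more than $M+5$ apart, so no component is counted twice.

Conversely, suppose that $c_1$ is tame and $|b(c_1)|\le J-1$. The distance to the sample attains its maximum over $B_{1/2}[c_1]$ within $\varepsilon$ of $c_1$, with value $1+O(\varepsilon)$. Almost surely, this local maximum is the centre of a hole with $|b|\le J$.

**Proposition 6.4.** *Fix $b\in[-J,J]$, $\sigma\ge0$ and directions $u_0,\dots,u_d$ as above. Let $b(c)=b$ and $\Lambda R^d=\Lambda+\sigma$. Consider the Poisson process outside $B_R(c)$, together with the points $c+Ru_i$. Then w.h.p. the hole is regular, and each component counted by its mark contains a sample point and has nonempty interior. The mark converges in distribution to $Z_b$, which is almost surely finite.*

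*Proof.* Tameness follows from Lemma 7.3 and (2). Let $\delta>0$ be the minimum of $h_{\{u_i\}}$ on the unit sphere. Any other hole $B_{R'}(c')$ satisfies
$$R'^2\le R^2-2\delta|c-c'|+|c-c'|^2,\qquad R^2\le R'^2+|c-c'|^2.$$
Hence $|c-c'|\ge\delta$, which gives regularity.

*Convergence of the surfaces.* On bounded sets, the rescaled process converges in total variation to a unit rate Poisson process $\{(y_i,s_i)\}$ on $\{0\le s\le b+|y|^2/2\}$. Couple the processes so that they agree w.h.p. on each bounded set. The points $c+Ru_i$ with $u_i\ne-e$ leave every bounded set. We disregard the case $u_i=-e$, which has measure zero in the integral (8) below.

For large $T$, the columns $(j+[0,1]^{d-1})\times[0,|j|^2/16]$ with $|j|\ge T$ avoid the hole. They are all occupied with probability close to one, and then $\Xi\le CT^2$. Thus $\Xi$ is tight, and its analogue for the limit process is finite.

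By (7), we may restrict $y$ to a fixed ball, outside which $\Psi_n>1$. Only outer balls with $(p,q)$ in a fixed compact set matter there. Their surfaces converge in $C^2$ to the paraboloids $q-|y-p|^2/2$. An empty ball yields an empty paraboloid after a vertical shift of $o(1)$, and conversely.

Adding $|y|^2/2$ turns these paraboloids into affine functions. Let $\Gamma$ be the greatest convex function below the lifted points
$$\hat X_i=(y_i,\ s_i+|y_i|^2/2).$$
We obtain, uniformly on the fixed ball,
$$\Psi_n\longrightarrow\Psi,\qquad\Psi(y)=b+|y|^2-\Gamma(y).$$
Where it exists, the gradient of $s_\pm$ is that of a ball attaining the extremum. Hence, if $y_n\to y$, all limit points of $\nabla\Psi_n(y_n)$ lie in $2y-\partial\Gamma(y)$, where $\partial\Gamma$ is the subdifferential.

*The Boolean model.* Put $g_i=b+|y_i|^2/2-s_i$. The pairs $(y_i,g_i)$ have the distribution described in Section 2.3. Let $\mathcal E$ be the epigraph of $\Gamma$, and let
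$$H_y=\{(y',s):s\le b+2\langle y,y'\rangle-|y|^2\}.$$
The set $\mathcal E\cap H_y$ is compact and convex. It is nonempty exactly when it contains some $\hat X_i$, that is, when $|y-y_i|^2\le g_i$ for some $i$.

The set $\{(y,\hat x):\hat x\in\mathcal E\cap H_y\}$ therefore projects onto the Boolean model. It also projects onto $\{(y',s):\Gamma(y')\le s\le b+|y'|^2\}$, which in turn projects onto $\{\Psi\ge0\}$. All three projections are proper and have convex fibres. So they induce bijections between components and preserve boundedness. Thus $\{\Psi\ge0\}$ has $Z_b$ bounded components. Each contains some $y_i$, and $\Psi(y_i)\ge g_i>0$.

*Stability of the count.* Suppose that $\Psi(y)=0$ and $2y\in\partial\Gamma(y)$. Then $\partial H_y$ supports $\mathcal E$ above $y$. So $y$ is a convex combination of affinely independent centres $y_i$ with $|y-y_i|^2=g_i$. These centres and the differences of the $g_i$ determine $y$, and one further equation must then hold. This event has probability zero.

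Hence, almost surely, the convex set $2y-\partial\Gamma(y)$ misses $0$ at every point of the compact set $\{\Psi=0\}$. By upper semicontinuity and a partition of unity, there are $\delta'>0$ and a smooth vector field along which $\Psi$ and, eventually, $\Psi_n$ increase at a uniformly positive rate on $\{|\Psi|\le2\delta'\}$. For large $n$,
$$\{\Psi\ge\delta'\}\subset\{\Psi_n\ge0\}\subset\{\Psi\ge-\delta'\}.$$
The flow retracts the third set onto the first. It also carries the middle set into the first without leaving it. The three sets, and $\{\Psi\ge0\}$, therefore have the same finite number of components.

Take $\delta'$ smaller than the finitely many $g_i$ selected above. Each small component then contains the corresponding sample point. It has nonempty interior because $\Psi_n(y_i)>0$. ∎

**Conclusion of the proof.** We use the Mecke formula and the spherical Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.3.1). They show that holes have intensity
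$$\frac{\lambda^{d+1}}{d+1}R^{d^2-1}\Delta(u)\,e^{-\lambda\mu(B_R(c)\cap S')}\,du\,dR\,dc,\tag{8}$$
with the conditional law used in Proposition 6.4. Here $\Delta(u)$ is the volume of $\operatorname{conv}\{u_i\}$, and the integration is restricted to $0\in\operatorname{conv}\{u_i\}$ and $c+Ru_i\in S'$.

Split the simplex into $d+1$ cones with apex $0$, and average over the signs of their generators. Since $\int|\det(u_1,\dots,u_d)|\,du=d!\,\omega_d\omega_{d-1}^d$, we obtain
$$\int\Delta(u)\,\mathbf 1\{0\in\operatorname{conv}\{u_i\}\}\,du=d(d+1)\,\omega_d^d\,\beta.$$
In the variables $b$ and $\sigma$, we have $R^{d^2-1}dR=d^{-1}\Lambda^{-d}(\Lambda+\sigma)^{d-1}d\sigma$. The centres occupy a volume $(1+o(1))|\partial S'|\theta^2db$, and
$$\lambda\mu(B_R(c)\cap S')=\Lambda+\sigma-\operatorname{cap}(b)+o(1).$$
For $|b|\le J$, this exponent is at least $\Lambda+\sigma/3-O(1)$, so dominated convergence applies. By (3) and Proposition 6.4, the expected number of regular holes with mark $k$ tends to
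$$c_Se^{-x}\int_{-J}^Je^{\operatorname{cap}(b)}\,\mathbb P(Z_b=k)\,db.\tag{9}$$
The sum over $k\ge0$ converges in the same way. The expected number of holes with $|b|\le J$ that violate a conclusion of Proposition 6.4 tends to zero.

Divide the layer of centres into $O(1/p_n)$ cubes of diameter one. Each cube contains at most one regular hole, with probability $O(p_n)$. This event and the mark depend only on the process within a bounded distance. Two regular holes give two disjoint empty balls, so by (2) two nearby cubes both contain one with probability $O(\lambda^{2d}e^{-2\Lambda})=o(p_n)$.

For locally dependent indicators $I_\alpha$, the total variation distance to independent Poisson variables with the same means is at most a constant times
$$\sum\mathbb EI_\alpha\,\mathbb EI_{\alpha'}+\sum_{\alpha\ne\alpha'}\mathbb E(I_\alpha I_{\alpha'}),$$
where both sums run over neighbouring pairs (Arratia et al., 1989, Theorem 2). With one indicator for each cube and mark, this bound tends to zero. Hence the sum $\Sigma_J$ of all marks converges to the compound Poisson law with rates (9).

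By Propositions 6.1–6.3, the number of small components equals $\Sigma_J$ with probability at least $1-\epsilon_J-o(1)$. Comparing $\Sigma_J$ with $\Sigma_{J'}$ for $J'>J$ gives
$$1-\exp\Big(-c_Se^{-x}\int_{J<|b|\le J'}e^{\operatorname{cap}(b)}\,\mathbb P(Z_b\ge1)\,db\Big)\le\epsilon_J+\epsilon_{J'}.$$
Therefore $\gamma<\infty$. Letting $J\to\infty$ and using Lemma 7.2 proves (a) and (b).

Finally, the expected number of Boolean balls meeting a bounded set is finite, since $g_i\le b+|y_i|^2/2$. For $b>0$, there is thus a positive probability that exactly one ball meets $B_2[0]$ and that it lies in $B_1(0)$. Hence $\gamma>0$. ∎

### Proof of Corollary 4.2

If $\kappa(C_{r_n}(\mathcal X_n))\le\mathcal C$, then $\rho_n\le r_n$. If it exceeds $\mathcal C$ and every component contains a sample point, Remark 2.2 gives $\rho_n\ge r_n$. The limit law follows from Theorem 4.1 and the continuity of the limit in $x$.

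A sample point that is isolated at one radius is isolated at all smaller radii. Part (b) therefore gives $\mathbb P(T_n(\iota_n)\le x)\to1$ for every $x$. ∎

## 7. Auxiliary results

The conventions of Section 6 remain in force.

**Lemma 7.1.** *If $z$ maximizes $\langle\cdot,e\rangle$ on a component of the hull, there is a set $U$ of at most $d+1$ unit vectors that blocks $e$ and satisfies $z+U\subset V$.*

*Proof.* Let $\langle v,e\rangle>0$. There are finitely many components, so $z+\tau v$ is outside the hull for small $\tau>0$. Thus some $c_\tau\in V$ satisfies
$$|z+\tau v-c_\tau|<1\le|z-c_\tau|,$$
and hence $\langle c_\tau-z,v\rangle>0$. In the limit we obtain a unit vector $u$ with $z+u\in V$ and $\langle u,v\rangle\ge0$. By separation, the convex hull of the compact set $\{u:|u|=1,\ z+u\in V\}$ meets the ray spanned by $e$. Carathéodory's theorem completes the proof. ∎

**Lemma 7.2.** *Assume (R), (F) and $\lambda\asymp\log n$. There is $M\ge3$ such that, w.h.p., each component of $S'$ contains exactly one component of the hull with diameter greater than $M$. It contains a sample point and has nonempty interior.*

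*Proof.* Call $c\in V$ *bad* if $d(c,S')\le1/2$. Its ball then has mass $\gtrsim\lambda$. By (2), there is $k$ such that, for every fixed $L$, w.h.p. no ball of radius $10L$ contains $k$ bad centres at mutual distances at least 2. The bad centres in such a ball are then covered by $k$ balls of radius 2 with bad centres.

Take $L$ large compared with $k$. Let $G$ be the set of points of $S'$ at distance at least 2 from $\partial S'$ and at least $\sqrt L$ from all bad centres. For $p\in G$, the ball $B(p)$ lies in the hull and contains a sample point.

A connected subset of $S'$ of diameter greater than $L$ realizes every distance in $[0,L/4]$ from each of its points. Since $2k(\sqrt L+4)<L/4$, one of the points so obtained is at distance at least $\sqrt L+2$ from all bad centres. Moving it by at most 2 along the inner normal reaches $G$. This motion increases the distance to all nearby centres that are not bad, so a point of the hull stays in the hull. Hence $G$ is $(L/4+2)$-dense in $S'$ and meets every hull component of diameter greater than $L$.

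Let $p,p'\in G$ with $|p-p'|\le L$. The points $q\in S'\cap B_L(p)$ at distance at least 2 from $\partial S'$ have volume $\gtrsim L^d$. The segments $[p,q]$ and $[p',q]$ stay at distance more than 1 from $\partial S'$, so only bad balls can obstruct them. The obstructed points $q$ have volume $O(kL^{d-(d-1)/2})$. Some $q$ therefore joins $p$ and $p'$ within the hull. Chaining such points along each component of $S'$ proves the lemma with $M=L$. ∎

**Lemma 7.3.** *Let $\psi$ be sufficiently small. If $s(c_1)\ge1-\psi^2$ and $\mu(B(c)\cap H\setminus B(c_1))\le\psi^{d+1}$, then either $|c-c_1|\le C\psi^{d+1}$ or $s(c)\le-1+C\psi^2$.*

*Proof.* Suppose $s(c)\le0$ and $q=1+s(c)\ge16\psi^2$. At depths in $[0,q/8]$, the sections of $B(c)$ have squared radius at least $7q/8$, and those of $B(c_1)$ at most $3q/8$. The volume in the statement is then $\gtrsim q^{(d+1)/2}$, so $q\lesssim\psi^2$.

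Suppose $s(c)>0$. Then $B(c)\cap H$ contains a half-ball, which fits in no other unit ball. By compactness, $|c-c_1|\le1/4$ for small $\psi$, and so $s(c)\ge1/2$. Consider the unit vectors $v$ with
$$\langle v,e\rangle\ge-1/2,\qquad\langle v,c-c_1\rangle\ge|c-c_1|/4.$$
Their measure is bounded below. For these $v$ and $1-|c-c_1|/4<t<1$, the point $c+tv$ lies in $B(c)\cap H\setminus B(c_1)$. The volume is therefore $\gtrsim|c-c_1|$. ∎

The last lemma is a stability version of Proposition 2.3.

**Lemma 7.4.** *For every $\eta>0$ there is $\delta>0$ with the following property. Let $U$ block $e$ and have at most $d+1$ elements, and let $u_1$ be a deepest one. Suppose that $\varphi=|u_1-e|>0$ and $\xi=F(U)-\omega_d\le\delta\varphi^{d+1}$. Then some $w\in\operatorname{conv}(U\cup\{-e\})$ satisfies*
$$|u_1+w|\le\frac{\xi}{\delta\varphi^d},\qquad F(\{u_1,w\})\ge\omega_d-\eta\xi.$$

*Proof.* It suffices to show that every sequence with $\xi/\varphi^{d+1}\to0$ has a subsequence along which $|u_1+w|=O(\xi/\varphi^d)$ and $F(\{u_1,w\})\ge\omega_d-o(\xi)$.

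*Two groups.* Add $-e$ to $U$, write $0=\sum\alpha_iu_i$ as a convex combination, and assume that all $u_i$ and $\alpha_i$ converge. By Proposition 2.3, the limit of $h_U$ on $\mathbb S^+$ is $|\langle u,\cdot\rangle|$. All limit points therefore belong to $[-u,u]-\mathbb R_+e$, and the sign of $u$ can be chosen so that $u_1\to u$.

Let $U_\pm$ be the groups of vectors converging to $\pm u$. If $u=e$, there are no other vectors. If $u\ne e$, the other limit points project on $u^\perp$ to negative multiples of $e'=e-\langle e,u\rangle u$. In both cases, the total weight of each group tends to $1/2$.

Let $m_\pm$ be the weighted means of the groups, and put
$$v_\pm=m_\pm/|m_\pm|,\qquad g=v_++v_-,\qquad\varphi'=|v_+-e|.$$
Let $D_\pm=\mathbb E|u_i-u_j|$, where $u_i,u_j$ are drawn independently from $U_\pm$ according to the weights. Then
$$1-|m_\pm|^2=\tfrac12\mathbb E|u_i-u_j|^2=o(D_\pm),\qquad h_U(v)-\langle m_\pm,v\rangle\ge\tfrac12\mathbb E|\langle u_i-u_j,v\rangle|.\tag{10}$$

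*The volume of two balls.* For a unit vector $v$, $F(\{v\})=\nu(\langle v,e\rangle)$. Here $\nu$ is Lipschitz, $\nu'>0$ on $(-1,1)$, and $\nu(a)+\nu(-a)=\omega_d$. For unit vectors $v,v'$, the intersection $B(v)\cap B(v')$ has volume $O(|v+v'|^{d+1})$.

If $u=e$, then $g=0$. Otherwise, project $\sum\alpha_iu_i=0$ on $(v_+-v_-)^\perp$. Both $v_+$ and $v_-$ project to $g/2$, so $g=|g|(e'/|e'|+o(1))$. In either case $\langle g,e\rangle\gtrsim|g|$ and $F(\{v_+,v_-\})-\omega_d\gtrsim|g|$. Since $F(\{v_-\})\lesssim\varphi'^{\,d+1}$, (10) yields
$$F(\{m_+,m_-\})\ge\omega_d+|g|/C-o(D_+)-o(\varphi'^{\,d+1}D_-).\tag{11}$$

*The gain from each group.* On $\mathbb S^+$ we have $h_U\ge h_{\{m_+,m_-\}}$. We estimate the difference in (1) on two disjoint regions.

On $A_+=\{v\in\mathbb S^+:\langle u,v\rangle\ge1/4\}$, (10) gives a gain $\gtrsim D_+$. The gain is also $\gtrsim|u_1-m_+|$. Indeed, $u_1$, $e$ and the direction of $u_1-m_+$ have pairwise nonnegative inner products. Their normalized sum thus has inner product at least $1/3$ with each of them. On a cap of fixed size around it, $h_U(v)-\langle m_+,v\rangle\gtrsim|u_1-m_+|$.

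Let $p$ be the horizontal part of $v_-$, so that $|p|\asymp\varphi'$, and put
$$A_-=\{v\in\mathbb S^+:\langle p,v\rangle\ge|p|/2,\ \langle v,e\rangle\le|p|/4\}.$$
On $A_-$, we have $\langle m_-,v\rangle\gtrsim\varphi'$ and $\langle m_+,v\rangle\le0$. For $u_i,u_j\in U_-$,
$$\int_{A_-}|\langle u_i-u_j,v\rangle|\,dv\gtrsim\varphi'|u_i-u_j|.$$
If $u\ne e$, this holds because $A_-$ contains a cap of fixed size. If $u=e$, it holds because $u_i-u_j$ is almost horizontal, while $A_-$ has fixed horizontal extent and height of order $\varphi'$. The gain on $A_-$ is therefore $\gtrsim\varphi'^{\,d}D_-$.

Combining these gains with (11), we obtain
$$|g|+D_++|u_1-m_+|+\varphi'^{\,d}D_-\lesssim\xi.$$
In particular, $\varphi'\sim\varphi$ and $|u_1+v_-|\lesssim\xi$. Take $w=m_-$. Then $|u_1+w|\lesssim\xi/\varphi^d$, and
$$\langle u_1,e\rangle\ge\langle m_+,e\rangle\ge-\langle v_-,e\rangle-o(\xi).$$
The formulas for two balls give $F(\{u_1,v_-\})\ge\omega_d-o(\xi)$. Replacing $v_-$ by $w$ loses a further $o(\xi)$. ∎
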